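# The Exponential Cost of Recursive Aggregates in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note compares the fixpoint semantics of aggregates with the minimal model (FLP) semantics by their running time on ground programs with $n$ atoms. Under both, answer set existence is $\Sigma_2^p$-complete and exhaustive search takes time $O^*(3^n)$. We show that all fixpoint answer sets can be listed in time and space $O^*(2.19^n)$, for arbitrary aggregates that can be evaluated in polynomial time. For the FLP semantics we obtain a dichotomy. With convex aggregates, time $O^*(2^n)$ suffices. With any single non-convex aggregate, the base 3 is optimal for counting and listing under the Strong Exponential Time Hypothesis (SETH), and for existence under its $\forall\exists$ version. The same conditional lower bounds hold for disjunctive programs without aggregates. Finally, we prove that if aggregates are black boxes, listing fixpoint answer sets with any base below 3 requires exponential memory.

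## 1. Introduction

Two definitions of answer set have shaped the study of programs with recursive aggregates. Faber, Leone, and Pfeifer (2004) accept a model if it is a minimal model of its reduct. Son and Pontelli (2007) accept it if it can be rebuilt from the empty set by an operator based on *aggregate solutions*. Their semantics agrees with one of Pelov, Denecker, and Bruynooghe (2007). The following program separates the two definitions.

**Example 1.** Let $P$ be

$$a\leftarrow \mathrm{Count}\{a,b\}\neq 1 \qquad\quad b\leftarrow a \qquad\quad a\leftarrow b$$

and let $M=\{a,b\}$. All three bodies are true in $M$, and each proper subset of $M$ violates a rule. So $M$ is an FLP-answer set. The fixpoint construction can start only if the aggregate holds in *every* subset of $M$. It fails in $\{a\}$, so $M$ is not a fixpoint answer set. ∎

Both tests inspect the subsets of a candidate $M$. Over $n$ atoms, they therefore examine up to $\sum_M 2^{|M|}=3^n$ pairs of interpretations, whereas normal programs need only $2^n$ polynomial-time checks.

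Son and Pontelli showed that their test is polynomial for all standard aggregates except Sum and Avg with $\neq$. Once these are admitted, answer set existence is $\Sigma_2^p$-complete under both semantics (see Alviano, Faber, and Gebser 2023). This leaves open whether the constructive definition has a computational advantage of its own, or only benefits from simple aggregates.

We show that the advantage extends to all polynomial-time aggregates, under standard hypotheses on satisfiability.

1. Fixpoint answer sets can be listed in time and space $O^*(2.19^n)$, even when solution checking is coNP-complete (Theorem 1).
2. Under SETH, the optimal base for listing FLP-answer sets is 2 if all permitted aggregates are convex, and 3 otherwise. Under $\forall\exists$-SETH, the lower bound of 3 also applies to existence (Theorem 2).
3. Answer sets of disjunctive programs can be listed with a base below 3 if and only if CNF satisfiability can be decided with a base below 2 (Theorem 3).
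4. For black-box aggregates, listing fixpoint answer sets with a base below 3 requires exponential memory, and any exponential amount suffices (Theorems 1 and 5). This needs no complexity hypothesis.

The two semantics coincide on convex aggregates. Thus, under SETH, any aggregate on which they can disagree makes listing FLP-answer sets exponentially more expensive, in the worst case, than listing fixpoint answer sets with arbitrary polynomial-time aggregates. We do not determine the optimal base for the fixpoint semantics. It lies between 2 and 2.19.

## 2. Preliminary Definitions

### 2.1 Language Syntax

All programs are finite and ground. We write $A$ for the set of atoms of a program and $n$ for $|A|$. An *interpretation* is a subset of $A$. For $I\subseteq M$, let $[I,M]=\{J\mid I\subseteq J\subseteq M\}$.

**Definition 1 (Aggregate).** An *aggregate* of arity $r$ is a function $f$ from the subsets of $\{1,\dots,r\}$ to $\{0,1\}$. It is *convex* if $f(X)=f(Y)=1$ and $X\subseteq Y$ imply that $f$ equals 1 on $[X,Y]$. An *aggregate atom* $\ell=f(a_1,\dots,a_r)$ applies $f$ to distinct atoms. It is true in $J$ if $f(\{j\mid a_j\in J\})=1$. We put $\mathcal H(\ell)=\{a_1,\dots,a_r\}$.

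An aggregate atom thus lists its atoms, as in Alviano et al. (2023). Weights and bounds are part of $f$. The aggregate in Example 1 is not convex.

A *rule* $r$ consists of an atom $head(r)$ and a conjunction $body(r)$ of atoms, negated atoms $not\ a$, and aggregate atoms. In a body, a set $X$ stands for all its atoms, and $not\ X$ for all their negations. Models are defined classically.

A *$\Gamma$-program* uses only aggregates from the set $\Gamma$. A *disjunctive program* has no aggregates, but its heads may be disjunctions of atoms. Other programs are non-disjunctive.

We assume that aggregate atoms can be evaluated in a given interpretation in polynomial time, either from their description or by an oracle. The notation $O^*$ hides factors polynomial in the size of the input program or formula. Running times refer to random access machines.

### 2.2 Aggregate Solutions and Answer Sets

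**Definition 2 (Fixpoint Answer Set; Son and Pontelli 2007).** A pair $\langle S_1,S_2\rangle$ of disjoint subsets of $\mathcal H(\ell)$ is a *solution* of $\ell$ if $\ell$ is true in every interpretation that includes $S_1$ and avoids $S_2$. The set $K_M^P(I)$ consists of the heads of the rules of $P$ in which

- every positive body atom is in $I$,
- no negated atom is in $M$, and
- every aggregate atom $\ell$ has the solution $\langle I\cap M\cap\mathcal H(\ell),\ \mathcal H(\ell)\setminus M\rangle$.

$M$ is a *fixpoint answer set* of $P$ if it is the least fixpoint of the monotone operator $K_M^P$.

We use the following reformulation, essentially that of their Appendix A.

**Lemma 1.** For $I\subseteq M$,

$$K_M^P(I)=\{head(r)\mid r\in P,\ J\models body(r)\text{ for all }J\in[I,M]\}.$$

Every fixpoint answer set is a model. If $M$ is a model, the iterates of $K_M^P$ from $\emptyset$ stay inside $M$ and reach the least fixpoint within $n$ steps.

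*Proof.* Each of the three conditions in Definition 2 says that the corresponding body element holds throughout $[I,M]$. In particular, $K_M^P(M)\subseteq M$ says that $M$ is a model. The remaining claims follow by monotonicity. ∎

**Definition 3 (FLP-Answer Set; Faber et al. 2004).** The *reduct* of $P$ for $M$ consists of the rules whose bodies are true in $M$. The set $M$ is an *FLP-answer set* if it is a minimal model of this reduct.

For disjunctive programs, Definition 3 gives the usual answer sets (Faber et al. 2004).

No algorithm can list answer sets with a base below 2, even for normal programs. Partition the atoms into blocks $B$ of a constant size $2s$, and take the rules $a\leftarrow not\ (B\setminus U)$ for $a\in U\subseteq B$ with $|U|=s$. The answer sets are the sets with exactly $s$ atoms in each block. For large $s$, there are more than $(2-\varepsilon)^n$ of them.

## 3. An Algorithm based on Shared Solution Checking

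By Lemma 1, the operator asks only whether an interval contains an interpretation that falsifies a given body. The set of these interpretations does not depend on $M$. We therefore run the constructions for all candidates side by side and answer their questions together.

**Definition 4 ((BSCP) Batch Solution Checking Problem).** **Given** a family $Z\subseteq 2^A$ and a set $I_M\subseteq M$ for every $M\subseteq A$, **determine** for every $M$ whether $[I_M,M]\cap Z=\emptyset$.

For this problem, $O^*$ hides factors polynomial in $n$. We will compute the numbers

$$F(I,M)=\big|Z\cap[I,M]\big|.$$

There are $3^n$ such numbers, so we tabulate only some of them. For $C\subseteq A$, define

$$F_C(N)=F(N\cap C,\,N)\qquad(N\subseteq A).$$

Think of $C$ as a guess of which atoms have been derived. If the guess is right on $M$, that is, $C\cap M=I$, a single entry answers the question. The next lemma shows that each error doubles the number of entries needed.

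**Lemma 2.** The table $F_C$ can be computed with $n2^n$ additions. For $I\subseteq M$ and $E=(C\mathbin{\triangle}I)\cap M$,

$$F(I,M)=\sum_{D\subseteq E}(-1)^{|D\cap I|}\,F_C(M\setminus D).$$

*Proof.* Start from the indicator table of $Z$. For each $a\notin C$ in turn, add the entry of $N\setminus\{a\}$ to the entry of $N$, for all $N$ containing $a$. At the end, the entry of $N$ counts the members of $Z$ obtained from $N$ by deleting atoms outside $C$. This is $F_C(N)$.

Both sides of the identity are additive in $Z$, so we may assume $Z=\{J\}$. Let $j_a=1$ if $a\in J$, and $j_a=0$ otherwise. Then

$$F_C(N)=\prod_{a\notin N}(1-j_a)\prod_{a\in N\cap C}j_a.$$

The sum over $D$ therefore splits into one factor for each atom:

| Atom $a$ | Factor |
|---|---|
| $a\notin M$ | $1-j_a$ |
| $a\in I\cap C$ | $j_a$ |
| $a\in I\setminus C$ | $1-(1-j_a)=j_a$ |
| $a\in (M\setminus I)\cap C$ | $j_a+(1-j_a)=1$ |
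| $a\in (M\setminus I)\setminus C$ | $1$ |

The product is 1 if $I\subseteq J\subseteq M$, and 0 otherwise. ∎

**Example 2.** The atom $\mathrm{Count}\{a,b,d\}\neq1$ is false on $Z=\{\{a\},\{b\},\{d\}\}$. Take $M=\{a,b,d\}$, $I=\{a\}$, and $C=\{b\}$. Then $E=\{a,b\}$, and

$$F(I,M)=F_C(\{a,b,d\})+F_C(\{a,d\})-F_C(\{b,d\})-F_C(\{d\})=1+2-1-1=1.$$

Hence $\langle\{a\},\emptyset\rangle$ is not a solution. ∎

We next choose a small family of guesses that contains a good one for every question. More errors can be tolerated when $M$ is large, since there are few large sets. Put

$$c=1+2^{1/4}=2.189\ldots,\qquad \gamma=3^{1/2}\,2^{-2/3}=1.091\ldots$$

Note that $2\gamma<c$, that $3/\sqrt2<c$, and that $6\gamma<8$.

**Lemma 3.** Let $|B|=b$. In time $O^*(8^b)$ one can construct a family $\mathcal C$ of $O^*(\gamma^b)$ subsets of $B$, together with a table that assigns to each pair $I\subseteq M\subseteq B$ a set $C\in\mathcal C$ such that

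$$\big|(C\mathbin{\triangle}I)\cap M\big|\ \le\ \max\{\,|M|/4,\ |M|-b/2\,\}+1. \tag{1}$$

*Proof.* Fix $I\subseteq M$. Choose $M'\subseteq M$ of size $m=\min\{|M|,\lfloor2b/3\rfloor\}$, and let $d=\lfloor(m+1)/4\rfloor$.

Suppose that $C$ and $I$ differ on exactly $d$ atoms of $M'$. On $M$ they then differ in at most

$$d+|M|-m\le |M|-3m/4+1/4$$

places. This implies (1), because either $m=|M|$ or $m>2b/3-1$.

The number $d$ is a mode of the binomial distribution with parameters $m$ and $1/4$. Hence $\binom md3^{m-d}4^{-m}\ge1/(m+1)$. Since $d\ge m/4-1$, a uniformly random $C\subseteq B$ satisfies (1) with probability at least

$$\binom md2^{-m}\ \ge\ \frac{(2\cdot3^{-3/4})^m}{3(m+1)}\ \ge\ \frac{\gamma^{-b}}{3(b+1)}\ =:\ \theta .$$

The last inequality uses $m\le 2b/3$ and $2\cdot3^{-3/4}<1$.

By averaging, for any collection of pairs, some $C$ satisfies (1) for at least a fraction $\theta$ of them. Repeatedly choose a set that serves the most remaining pairs, and assign it to those pairs. After $i$ choices, at most $3^be^{-\theta i}$ pairs remain. Thus $O^*(\gamma^b)$ choices suffice. Each takes time $O^*(6^b)$ by exhaustive search. ∎

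**Lemma 4.** The BSCP can be solved deterministically in time and space $O^*(c^n)$.

*Proof.* Split $A$ into three parts $B_1,B_2,B_3$, of sizes $b_i\le\lceil n/3\rceil$. Applying Lemma 3 to each takes time $O^*(2^n)$. There are $O^*(\gamma^n)$ unions $C=C_1\cup C_2\cup C_3$ with $C_i\in\mathcal C_i$. Compute $F_C$ for all of them, in time $O^*((2\gamma)^n)$.

For each $M$, look up the set $C_i$ assigned to $(I_M\cap B_i,\,M\cap B_i)$, for $i=1,2,3$. Use their union to compute $F(I_M,M)$ by Lemma 2. By (1), the number of terms, summed over all $M$, is at most

$$\prod_{i=1}^3\ \sum_{N\subseteq B_i}2\left(2^{|N|/4}+2^{|N|-b_i/2}\right)
=\prod_{i=1}^3 2\left(c^{b_i}+(3/\sqrt2)^{b_i}\right)\le64\,c^n .$$

All integers involved have $O(n)$ bits. ∎

**Theorem 1.** The fixpoint answer sets of a program with $n$ atoms and arbitrary polynomial-time aggregates can be listed deterministically in time and space $O^*(c^n)$, where $c<2.19$. More generally, for every $0\le k\le n$, they can be listed in time $O^*(3^{n-k}c^k)$ and space $O^*(c^k)$.

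*Proof.* Maintain a set $I_M$ for every $M$, initially empty. In one round, solve the BSCP for each rule $r$, with $Z=\{J\mid J\not\models body(r)\}$. By Lemma 1, the results determine $K_M^P(I_M)$ for every $M$. If $M$ is a model, replace $I_M$ by this set, which is again a subset of $M$. After $n$ rounds, output the models with $I_M=M$. This takes $n|P|$ applications of Lemma 4.

For the second claim, split $A$ into $A_0$ and $A_1$ with $|A_0|=k$. Treat the sets $M_1\subseteq A_1$ one at a time, and maintain $I_M$ only for the $2^k$ candidates with $M\cap A_1=M_1$. For a rule $r$ and a set $J_1\subseteq M_1$, let

$$Z_{r,J_1}=\{J_0\subseteq A_0\mid J_0\cup J_1\not\models body(r)\}.$$

The body of $r$ fails somewhere in $[I_M,M]$ exactly when, for some $J_1\in[I_M\cap A_1,M_1]$, the interval $[I_M\cap A_0,\,M\cap A_0]$ meets $Z_{r,J_1}$. A round thus needs one BSCP on $A_0$ for each $r$ and each $J_1\subseteq M_1$. These instances can reuse the same memory, and there are $3^{n-k}$ pairs $(J_1,M_1)$ in all. ∎

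## 4. Related Work and Discussion

We now show that a similar improvement for the minimal model semantics would give faster satisfiability algorithms. We then consider disjunctive programs and the ultimate semantics, examine the limits of Theorem 1, and relate our methods to earlier work.

### 4.1 The Minimal Model Semantics

We use two hypotheses.

- **SETH.** There is no $\rho<2$ such that satisfiability of CNF formulas with $N$ variables can be decided in time $O^*(\rho^N)$. This is implied by the usual version for bounded clause width (Impagliazzo and Paturi 2001).
- **$\forall\exists$-SETH** (Abboud et al. 2022). For all $0<\alpha<1$ and $\rho<2$, there is a $t$ such that no algorithm decides $\forall x\,\exists y\,\varphi(x,y)$ in time $O(\rho^N)$. Here $\varphi$ is a $t$-CNF formula with $N$ variables, of which $\lceil\alpha N\rceil$ belong to $x$.

Alviano and Faber (2013) showed that any single non-convex aggregate raises FLP reasoning to the second level of the polynomial hierarchy. To obtain the exact base, we need a reduction in which each atom carries almost $\log_2 3$ bits. We will store $x$ in the candidate $M$, and $y$ in the subset that refutes its minimality.

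Fix $s\ge1$, and let $p=\lfloor\log_2\binom{3s}{2s}\rfloor$ and $q=\lfloor\log_2\binom{2s}{s}\rfloor$. The product of these binomial coefficients is the largest of at most $(3s+1)^2$ trinomial coefficients with sum $27^s$. Hence

$$\binom{3s}{2s}\binom{2s}{s}\ge\frac{27^s}{(3s+1)^2},
\qquad 2^{p+q}\ge\frac{27^s}{4(3s+1)^2}. \tag{2}$$

Let $\varphi(x,y)$ be a CNF formula whose variables are divided into $g$ groups, each with $p$ variables from $x$ and $q$ from $y$. Give group $i$ a block $B_i$ of $3s$ atoms, and fix the following codes.

- Each $U\subseteq B_i$ of size $2s$ codes an assignment to the $x$-variables of the group. Every assignment has a code.
- For each such $U$, each pair $(U,V)$ with $V\subseteq U$ and $|V|=s$ codes an assignment to the $y$-variables of the group. For fixed $U$, every assignment has a code.

Below, $U$ and $V$ always have these sizes. The disjunctive program $P_\varphi$ has two further atoms $u,w$ and the following rules.

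**(R1)** $\ u\leftarrow not\ w,\ not\ u$, and $\ u\leftarrow W,\ not\ (B_i\setminus W),\ not\ u$ for all $W\subseteq B_i$ with $|W|\neq2s$.

**(R2)** $\ a\leftarrow w,\ not\ (B_i\setminus U)$, for all $a\in U\subseteq B_i$.

**(R3)** $\ \bigvee W\leftarrow not\ (B_i\setminus U)$, for all $W\subseteq U\subseteq B_i$ with $|W|=s+1$.

**(R4)** For each clause, let $L$ be the set of groups that it mentions. For every choice of codes $(U_i,V_i)_{i\in L}$ that falsifies the clause, include

$$w\leftarrow\bigcup_{i\in L}V_i,\ \ not\ \bigcup_{i\in L}(B_i\setminus U_i).$$

If $\varphi$ has $m$ clauses of width at most $t$, there are $O(g)+m\,27^{st}$ rules.

A *candidate* of $P_\varphi$ is a set $M=\{w\}\cup U_1\cup\dots\cup U_g$ with $U_i\subseteq B_i$ and $|U_i|=2s$. It codes an assignment $x_M$ to $x$.

**Lemma 5.** The answer sets of $P_\varphi$ are exactly the candidates $M$ for which $\varphi(x_M,y)$ is unsatisfiable.

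*Proof.* Every atom of an FLP-answer set occurs in a head of its reduct, since deleting any other atom leaves all those heads true. If $u\in M$, no rule with head $u$ is in the reduct. So answer sets omit $u$, and (R1) forces them to be candidates.

Let $M$ be a candidate. The condition $not\ (B_i\setminus U)$ holds in $M$ exactly when $U=U_i$. It follows that $M$ is a model, and that its reduct consists of the rules (R2)–(R4) that use the sets $U_i$ of $M$. Their negative literals remain true in every subset of $M$.

By (R2), a model $J\subseteq M$ of the reduct that contains $w$ equals $M$. Consider then $J\subseteq M\setminus\{w\}$. It satisfies (R2). It satisfies (R3) exactly when $|U_i\setminus J|\le s$, that is, $|J\cap U_i|\ge s$, for all $i$.

If such a $J$ is a model of the reduct, choose sets $V_i\subseteq J\cap U_i$ of size $s$. The assignment coded by the pairs $(U_i,V_i)$ satisfies $\varphi$, since otherwise $J$ would violate a rule (R4).

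Conversely, suppose that $\varphi(x_M,y)$ is true. Choose codes $(U_i,V_i)$ for $y$, and put $J=\bigcup_iV_i$. The only $s$-element subset of $J\cap U_i$ is $V_i$. Hence no rule (R4) of the reduct has its body true in $J$, and $J$ is a smaller model of the reduct. ∎

**Lemma 6.** Let $f$ be a fixed non-convex aggregate. In polynomial time, $P_\varphi$ can be turned into a non-disjunctive $\{f\}$-program with $O(1)$ additional atoms and the same number of FLP-answer sets.

*Proof.* By non-convexity, $f$ takes the values $1,0,1$ along some increasing chain. Refining the chain, we find a set $X$, a position $e\notin X$, and a set $Y\supsetneq X\cup\{e\}$ with

$$f(X)=1,\qquad f(X\cup\{e\})=0,\qquad f(Y)=1.$$

Introduce an atom $z_j$ for each position $j\neq e$. For $j\in X$, add the fact $z_j$. For $j\in Y\setminus(X\cup\{e\})$, add $z_j\leftarrow w$ and $w\leftarrow z_j$, and call $z_j$ a *copy* of $w$. The other $z_j$ get no rules.

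Let $\ell_a$ apply $f$ to $a$ in position $e$ and to $z_j$ in every other position $j$. Replace each rule (R3) by

$$w\leftarrow not\ (B_i\setminus U),\ \bigwedge_{a\in W}\ell_a. \tag{R3$'$}$$

As in Lemma 5, every answer set has the form $M^+=M\cup\{z_j\mid j\in Y\setminus\{e\}\}$ for a candidate $M$, and each such set is a model. For $a\in U_i$, the atom $\ell_a$ has value $f(Y)=1$ in $M^+$. So (R3′) belongs to the reduct exactly when (R3) did.

A model $J\subseteq M^+$ of the reduct contains the new facts. If it contains $w$, it equals $M^+$. Otherwise it contains no copy of $w$. In any $J\subseteq M^+$ that has the facts but neither $w$ nor its copies, $\ell_a$ is false exactly when $a\in J$. Then (R3′) says that $J$ meets $W$, just as (R3) does. Hence $M^+$ is an answer set exactly when $M$ is. ∎

**Lemma 7.** Consider either the class of disjunctive programs or the class of $\{f\}$-programs for a non-convex $f$. Let $0<\varepsilon<1$.

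1. If existence of an FLP-answer set can be decided in time $O^*((3-\varepsilon)^n)$, then $\forall\exists$-SETH fails.
2. If FLP-answer sets can be counted in that time, then SETH fails.

*Proof.* By (2), we can fix $s$ so large that

$$\rho:=(3-\varepsilon)^{3s/(p+q)}<2.$$

Note that $\rho>1$. Put $\alpha=p/(p+q)$. A formula with $N$ variables, $\lceil\alpha N\rceil$ of them in $x$, fits into $g=\lceil N/(p+q)\rceil$ groups after unused variables are added. Its program has $n=3sg+O(1)$ atoms, so $(3-\varepsilon)^n=O(\rho^N)$.

(1) By Lemmas 5 and 6, the program has an answer set exactly when $\forall x\exists y\,\varphi$ is false. For every fixed width $t$, it has polynomial size. We thus decide the formula in time $O(\rho_1^N)$, for any fixed $\rho_1$ with $\rho<\rho_1<2$. Neither $\alpha$ nor $\rho_1$ depends on $t$.

(2) Divide the variables of a CNF formula into $x$ and $y$ in the above proportion. The formula is unsatisfiable exactly when all $\binom{3s}{2s}^g$ candidates are answer sets. For formulas with at most $m$ clauses and width at most $t=\lceil\log_\rho(m+1)\rceil$, the program has size polynomial in $N$ and $m$. These formulas can therefore be decided in time $O^*(\rho^N)$.

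Wider clauses are removed by the branching of Schuler (2005). Delete tautological clauses and repeated literals. While some clause has more than $t$ literals, take its first $t$ literals and branch in two ways: replace the clause by their disjunction, or set them all to false. The formula is satisfiable exactly when one of the branches is.

A path has at most $m$ steps of the first kind. Hence at most $(m+1)^i$ leaves are reached by exactly $i$ steps of the second kind, and each of them has at most $N-it$ variables. Up to a polynomial factor, the total time is

$$\sum_{0\le i\le N/t}(m+1)^i\rho^{N-it}\le(N+1)\rho^N. \qquad ∎$$

**Theorem 2.** Let $\Gamma$ be a set of aggregates that can be evaluated in polynomial time.

1. If all members of $\Gamma$ are convex, the FLP-answer sets of a $\Gamma$-program are its fixpoint answer sets, and they can be listed in time $O^*(2^n)$.
2. Otherwise, they can be listed in time $O^*(3^n)$. For every $\varepsilon>0$, time $O^*((3-\varepsilon)^n)$ is impossible for counting or listing them under SETH, and for deciding their existence under $\forall\exists$-SETH.

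*Proof.* Part 1 is known (Liu and Truszczyński 2006; Alviano and Faber 2013), and we include the short argument. A conjunction of convex conditions holds throughout $[I,M]$ exactly when it holds in $I$ and in $M$. So for a model $M$ and $I\subseteq M$, the set $K_M^P(I)$ is computable in polynomial time. Moreover, $K_M^P(I)\subseteq I$ exactly when $I$ is a model of the reduct. The least fixpoint is therefore the least model of the reduct inside $M$.

In part 2, the upper bound is exhaustive search, and the lower bounds are Lemma 7. ∎

Part 2 already applies to the two-atom Count aggregate of Example 1. For that aggregate, fixpoint answer sets can be listed in time $O^*(2^n)$ by the test of Son and Pontelli.

The two theorems also restrict translations between the semantics, including non-modular ones.

**Corollary 1.** Assume $\forall\exists$-SETH, and let $f$ be non-convex. No polynomial-time algorithm maps every $\{f\}$-program $P$ with $n$ atoms to a program $P'$ with at most $1.4n$ atoms, such that $P$ has an FLP-answer set exactly when $P'$ has a fixpoint answer set. This holds even if the aggregates of $P'$ are given by arbitrary Boolean circuits.

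*Proof.* Applying Theorem 1 to $P'$ would take time $O^*(c^{1.4n})$, and $c^{1.4}<2.996$. This contradicts Theorem 2. ∎

### 4.2 Disjunctive Programs and the Ultimate Semantics

Lonc and Truszczyński (2006) improved on exhaustive search for normal and disjunctive programs with short rules. For unrestricted disjunctive programs, improving the base is equivalent to refuting SETH.

**Theorem 3.** The answer sets of disjunctive programs can be listed in time $O^*((3-\varepsilon)^n)$ for some $\varepsilon>0$ if and only if CNF satisfiability can be decided in time $O^*(\rho^N)$ for some $\rho<2$. Under $\forall\exists$-SETH, their existence cannot be decided in time $O^*((3-\varepsilon)^n)$.

*Proof.* Lemma 7 gives the lower bounds. Conversely, whether the reduct for $M$ has a model strictly inside $M$ is a CNF satisfiability problem with $|M|$ variables. Solving it for all $M$ takes time $O^*(\sum_M\rho^{|M|})=O^*((1+\rho)^n)$. ∎

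The ultimate stable models of Denecker, Pelov, and Bruynooghe (2001) fall on the cheaper side. They are defined by the operator $I\mapsto\bigcap_{J\in[I,M]}T_P(J)$, where $T_P$ is the immediate consequence operator. Merge the rules for each head into one rule, whose body is a single aggregate atom expressing the disjunction of their bodies. By Lemma 1, the operator above is $K_M$ of the merged program. Theorem 1 therefore lists the ultimate stable models in time $O^*(2.19^n)$.

### 4.3 Complexity Considerations

We now show that nothing is lost by reducing to the BSCP, and that exponential memory is needed for black-box aggregates. An aggregate atom is a *black box* if an algorithm can learn about it only by asking for its truth value in an interpretation.

Take a BSCP instance on $A$ and a number $0\le m\le|A|$. Let $\ell_Z$ be the aggregate atom over $A$ that is false exactly on $Z$. For $a\in A$, let $\lambda_a$ be the aggregate atom over $A$ that is false exactly on the sets $U$ with $|U|=m$ and $a\notin I_U$. The program $Q_m$ has two new atoms $u,w$ and the rules

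$$\begin{array}{ll}
u\leftarrow \mathrm{Count}(A)\neq m,\ not\ u \qquad & u\leftarrow not\ w,\ not\ u\\[2pt]
w\leftarrow\ell_Z & \\[2pt]
a\leftarrow\lambda_a & a\leftarrow w,\ \mathrm{Count}(A\setminus\{a\})<m\qquad(a\in A).
\end{array}$$

**Lemma 8.** The fixpoint answer sets of $Q_m$ are the sets $U\cup\{w\}$ with $U\subseteq A$, $|U|=m$, and $[I_U,U]\cap Z=\emptyset$.

*Proof.* An answer set omits $u$ and is a model. So it has the form $M=U\cup\{w\}$ with $|U|=m$. Each such $M$ is a model. For $I\subseteq M$, Lemma 1 shows that $K_M^{Q_m}(I)$ consists of

- the atoms of $I_U$,
- the atom $w$, if $[I\cap A,U]$ avoids $Z$, and
- the atoms of $U$, if $w\in I$.

If $[I_U,U]$ meets $Z$, then $I_U$ is a fixpoint smaller than $M$. Otherwise, three iterations produce $M$. ∎

**Theorem 4.** Let $\beta\ge2$. Fixpoint answer sets of programs with black-box aggregates can be listed in time $O^*(\beta^n)$ if and only if the BSCP can be solved in time $O^*(\beta^n)$.

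*Proof.* The proof of Theorem 1 reduces listing to polynomially many BSCP instances. Conversely, list the answer sets of $Q_0,\dots,Q_{|A|}$, evaluating the aggregate atoms by table lookup, and apply Lemma 8. ∎

For the memory bound, an algorithm writes its answer sets, one per step, to a write-only output. It may compute without limit between evaluations. It may also toss coins, provided that on each input its list is correct with probability at least $1/2$. Any coin tosses that it remembers count as memory.

We use the following case of the Kruskal–Katona theorem (Kruskal 1963; Katona 1968). For an integer $r\ge2s$, any $\binom r{2s}$ distinct sets of size $2s$ together have at least $\binom rs$ distinct subsets of size $s$.

**Theorem 5.** For every $0<\varepsilon<1$ there is a $\sigma>0$ such that the following holds for all sufficiently large $n\equiv2\pmod3$. An algorithm that lists fixpoint answer sets using at most $2^{\sigma n}$ bits of memory needs more than $(3-\varepsilon)^n$ evaluations in the worst case. This holds already for programs with $n$ atoms, $O(n)$ rules, and one black-box aggregate atom.

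*Proof.* Let $h$ be the binary entropy function. Choose $0<\sigma\le1/6$ with $3\cdot2^{-h(2\sigma)}>3-\varepsilon$. Write $n=3s+2$, and put

$$S=\lfloor2^{\sigma n}\rfloor,\qquad N=\binom{3s}{2s},\qquad D=\binom{2s}{s}.$$

Suppose the algorithm makes at most $T$ evaluations. By (2), we may assume $T<ND$.

*The inputs.* Use $Q_{2s}$ with $|A|=3s$ and all $I_U$ empty. Then each $\lambda_a$ is a Count atom, and only $\ell_Z$ is unknown. Put each $s$-element subset of $A$ into $Z$ independently with probability $1/D$, and put no other sets into $Z$.

By Lemma 8, each of the $N$ sets $U\cup\{w\}$ with $|U|=2s$ is an answer set with probability $(1-1/D)^D\ge1/4$. The number of answer sets is at most $N$, so it is at least $N/8$ with probability at least $1/7$.

Fix the random choices of the algorithm in advance, separately for each evaluation count and memory state. By averaging, this can be done so that, with probability at least $1/14$ over $Z$, the list is correct and has at least $N/8$ members.

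*One phase.* Cut each run into $L=\lfloor T/D\rfloor+1\le N$ phases of at most $D$ evaluations. Put

$$j=\lceil\log_{3/2}(2S+4)\rceil,\qquad R=\binom{2s+j}{2s}.$$

For large $s$, we have $j\le6\sigma s\le s$ and $L\le2^S$.

Fix a phase and a memory state at its start. The phase then acts as a decision tree of depth at most $D$. Consider a leaf at which it has written at least $R$ distinct sets $U\cup\{w\}$ with $|U|=2s$. By Kruskal–Katona, the number of $s$-element subsets of these sets $U$ is at least

$$\binom{2s+j}{s}=D\prod_{i=1}^j\frac{2s+i}{s+i}\ \ge\ (3/2)^jD\ \ge\ (2S+4)D.$$

At least $(2S+3)D$ of these subsets were not examined on the way to the leaf. Conditioned on the leaf, they still belong to $Z$ independently with probability $1/D$. Hence the tree writes $R$ or more distinct sets, all of them answer sets, with probability at most $e^{-2S-3}$.

*All phases.* There are at most $L\,2^S\le2^{2S}$ such trees. The probability that the above event occurs for any of them is at most $e^{-3}<1/14$. So some run is correct, writes at least $N/8$ answer sets, and writes fewer than $R$ distinct ones in each phase. Therefore $LR\ge N/8$.

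Finally, $R=\binom{2s+j}{j}\le\binom{3s}{j}\le2^{3s\,h(2\sigma)}$. Together with (2), this gives

$$T\ \ge\ D(L-1)\ \ge\ \frac{ND}{8R}-D\ \ge\ \frac{\big(3\cdot2^{-h(2\sigma)}\big)^{3s}}{8(3s+1)^2}-4^s .$$

For large $s$, the right side exceeds $(3-\varepsilon)^n$. ∎

Conversely, for every $\sigma>0$, Theorem 1 with $k=\lfloor\min\{\sigma,1\}\,n/2\rfloor$ achieves a base below 3 in space $O^*(2^{\sigma n})$.

### 4.4 Earlier Algorithms and Lower Bounds

The closest results on logic programs are the algorithms of Lonc and Truszczyński (2006), which do not treat aggregates, and the convexity boundary of Alviano and Faber (2013), which concerns complexity classes. We know of no earlier bound with base below 3 for arbitrary aggregates under the fixpoint semantics, and of no earlier tight base for FLP or disjunctive programs.

Several of our tools are borrowed.

- The tables of Lemma 2 are computed by the method of Yates (1937). Correcting such a table by inclusion and exclusion is folklore.
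- Lemma 3 is a covering code argument in the manner of Dantsin et al. (2002).
- The BSCP is a partial match problem in low dimension. Sparse matrix factorizations for such problems have been developed by Nederlof and Węgrzycki (2021), Alman and Li (2025), and Ye (2026). Lemma 4 adapts this approach to a setting with one interval for each upper endpoint.
- The program $P_\varphi$ combines the saturation technique of Eiter and Gottlob (1995) with the grouping of variables used by Lokshtanov, Marx, and Saurabh (2011). Lemma 6 follows the idea of Alviano and Faber (2013).
- Theorem 5 uses the phase method of Borodin and Cook (1982).

## 5. Conclusions and Future Work

Although the fixpoint and FLP semantics lie on the same level of the polynomial hierarchy, under SETH the costs of listing their answer sets differ exponentially. The fixpoint operator examines one body at a time, so its work can be shared among candidates. This gives time $O^*(2.19^n)$ for all polynomial-time aggregates. The FLP test seeks one subset that satisfies all the rules selected by a candidate. As soon as one non-convex aggregate is allowed, SETH rules out any base below 3.

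The main open question is whether the fixpoint semantics admits time $O^*(2^n)$. We have not optimized the constant $c$, and Theorem 4 reduces the black-box form of the question exactly to the BSCP. It is also open whether the memory bound of Theorem 5 extends from listing answer sets to deciding their existence.
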